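# When Breaks Need Feedback: An Unbounded Adaptivity Gap in the Discrete Lotka–Volterra Model of Engagement

Claude

*Autonomous unpublished manuscript*

## Abstract

Saig and Rosenfeld (2023) model user engagement as a discrete Lotka–Volterra process, and learn to suggest breaks with a fixed personalized probability. We ask how much more can be achieved in their model. No policy exceeds their optimal equilibrium rate in the long run, but stationary policies can fall arbitrarily far short of it.

When item quality is random, interest recovers slowly, and the initial state has a density, every open-loop schedule retains a vanishing fraction of the optimum, even if it knows all model parameters. For stationary policies we find the exact fraction in a small-step limit, as an upper bound for all long horizons that is attained on intermediate ones. It reaches zero at a finite noise level. In contrast, a square-root feedback rule is near-optimal when steps are small. Its one parameter can be calibrated from long logs that contain no breaks.

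## 1. Introduction

A platform that recommends content uses up its users' interest, and breaks let that interest recover. Saig and Rosenfeld (2023), henceforth SR, turn this observation into a learning problem. They define a discrete stochastic model of engagement and approximate it by a Lotka–Volterra (LV) differential equation. They then choose the break probability that maximizes the equilibrium of this equation. Their guarantee is relative to the best stationary policy, and they leave general non-stationary policies for future work.

The differential equation suggests that little is lost by this restriction, since its equilibrium is globally stable. But the discrete model is noisy: some items are better than others, and breaks are assigned by coin flips. The noise excites the predator–prey cycle, and only the recovery of interest damps it. Oscillations are costly because engagement is a *harmonic* mean of instantaneous rates, and so is dominated by the troughs.

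We show that the effect is governed by

$$\rho=\frac{\alpha\beta}{2\gamma},$$

where $\alpha$ is the decay of engagement, $\beta$ is the mean effect of an item, and $\gamma$ is the recovery rate of interest. The LV equilibrium curve does not determine $\rho$. Write $\lambda^*(p)$ for the equilibrium under break probability $p$, $\Lambda$ for its maximum, and $v$ for the relative variance of item quality. After checking that no policy exceeds $\Lambda$, we prove three results.

Our first result is a law for stationary policies (Theorem 3.2). As steps become small with $\rho$ fixed, their engagement is at most

$$\lambda^*(p)\,\bigl(1-\rho(p+v)\bigr)_+ .$$

This value is attained on intermediate horizons by users who start at equilibrium. Once $\rho v\ge1$, it is zero for every $p$.

One might blame the coin flips and use periodic breaks instead. Our second result rules out every such repair (Theorem 4.1). If the initial state has a density, the fraction of $\Lambda$ retained by any open-loop schedule decays exponentially in $\sqrt{\rho v}$, for fixed $\alpha/\beta$. The bound does not require a small-step limit, and it extends to policies that are retrained only occasionally.

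Our third result closes the gap for small steps (Theorem 5.1). If the user's current rate is $\lambda$, suggest breaks at frequency

$$\sqrt{(1-L/\lambda)_+},$$

where $L$ is slightly below $\lambda^*(0)$. This attains nearly $\Lambda$, however slowly interest recovers, and needs no experiments with breaks.

### 1.1 Broader Perspective

In the equilibrium analysis, breaks conserve a resource, and they help only users with $\alpha/\beta<1/2$. In the stochastic model they can also stabilize consumption. This second role can matter for every $\alpha/\beta<1$, and it requires timing breaks in response to the user.

### 1.2 Related Work

**Breaks and engagement.** The closest work is SR, whose model and equilibrium formulas we use. They test a once-updated policy and a threshold feedback baseline in simulation, without guarantees for either. Kleinberg et al. (2022) study breaks within a session, and Ben-Porat et al. (2022) study user attrition. De Pasquale et al. (2026) treat recommenders as control systems. These models differ from ours, and we know of no published separation between feedback and open-loop breaking.

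**Noisy LV systems.** That noise destabilizes LV cycles is classical (Arnold et al., 1979). Averaging along the LV first integral appears in Khasminskii and Klebaner (2001). Gamma-type stationary laws for LV diffusions appear in Dimentberg (2002) and Cai and Lin (2004). Theorem 3.2 builds on these ideas, using occupation measures as in Kurtz (1992). We give a direct proof because we need a discrete chain, arbitrary initial states, and arbitrarily long horizons.

**Control with limited information.** Counting control sequences and tracking volume comes from invariance entropy (Colonius and Kawan, 2009; Kawan and Yüksel, 2019). The basic obstruction there is volume expansion. Our system contracts volume, and the obstruction comes from possibly discrete noise in one coordinate. We capture it with a weighted $L^2$ estimate, a form of the classical spectral bound on confining a random walk to an interval.

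## 2. Problem Setting

### 2.1 Engagement Dynamics

A user has an instantaneous rate $\lambda_i$ and an interest level $z_i$. At interaction $i$, the system either serves an item ($I_i=1$) or suggests a break ($I_i=0$). The dynamics are Eqs. (8–9) of SR:

$$
\begin{aligned}
z_i&=z_{i-1}\bigl(1+\gamma(1-z_{i-1})-\delta I_i\lambda_{i-1}\bigr),\\
\lambda_i&=\lambda_{i-1}\bigl(1-\alpha+\beta\xi_iI_iz_i\bigr).
\end{aligned}\tag{1}
$$

The item qualities $\xi_i\in[0,b]$ are i.i.d. with mean $1$ and variance $v$, as produced by a fixed recommendation policy. A *breaking policy* chooses $I_i$ from the past and an independent random seed, before $\xi_i$ is drawn.

All four parameters are positive. Put $r=\alpha/\beta$ and $K=\gamma/\delta$. Throughout, we assume

$$r<1,\qquad \gamma\le\alpha,\qquad \beta b\le\tfrac14,$$

and that the initial state lies in

$$\Omega=\{(\lambda,z):\ \lambda>0,\ 0<z\le1,\ z+\delta\lambda/(\beta b)\le2\}.$$

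This set is invariant (Lemma B.1), so no clipping is needed.

**Engagement.** Interaction $n$ occurs at time $t_n=\sum_{i=0}^{n-1}\lambda_i^{-1}$. Let $N(T)=\#\{n\ge1:t_n\le T\}$, and define

$$\mathrm{LTER}_T=\mathbb E\,\frac{N(T)}T,\qquad \overline R=\limsup_{n\to\infty}\frac n{t_n},\qquad \underline R=\liminf_{n\to\infty}\frac n{t_n}.$$

The last two are also the upper and lower limits of $N(T)/T$. That ratio is bounded, so almost sure bounds on them carry over to $\mathrm{LTER}_T$ as $T\to\infty$.

### 2.2 The Equilibrium Benchmark

The *stationary policy* $\psi(p)$ breaks independently with probability $p$. With $q=1-p$, its LV equilibrium rate and the best such rate are

$$\lambda^*(p)=\frac Kq\Bigl(1-\frac rq\Bigr)_+,\qquad \Lambda=\max_p\lambda^*(p)=\frac Kr\max_{r\le z\le1}z(1-z),$$

where $\lambda^*(1)=0$. When $q>r$, the equilibrium interest is $z^*=r/q$. The maximizer is $p^*=(1-2r)_+$. Thus $\Lambda=K/(4r)$ if $r\le1/2$, and $\Lambda=\lambda^*(0)=K(1-r)$ otherwise.

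## 3. Engagement Under Stationary Policies

We begin by showing that $\Lambda$ bounds engagement in the discrete model, with no approximation error.

**Proposition 3.1.** *Every breaking policy satisfies $\overline R\le\Lambda$ almost surely.*

Proof in Appendix B.1. To see how close stationary policies come, fix $r$, $K$, $\rho>0$ and the law of $\xi$. Let $\alpha\to0$ with

$$\beta=\alpha/r,\qquad\gamma=\alpha\beta/(2\rho),\qquad\delta=\gamma/K.\tag{2}$$

All users in this family share one equilibrium curve. Define

$$R_\rho(p)=\lambda^*(p)\bigl(1-\rho(p+v)\bigr)_+ .$$

**Theorem 3.2 (Stationary policies).** *Under the scaling (2):*

*(a) If $\alpha\to0$, $\gamma T\to\infty$ and $p_\alpha\to p$, then for arbitrary initial states,*
$$\limsup\ \mathrm{LTER}_T(\psi(p_\alpha))\le R_\rho(p).$$

*(b) If $\lambda^*(p)>0$ and the user starts at $(\lambda^*(p),z^*)$, then*
$$\lim_{S\to\infty}\ \limsup_{\alpha\to0}\ \bigl|\mathrm{LTER}_{S/\gamma}(\psi(p))-R_\rho(p)\bigr|=0 .$$

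Proof in Appendix B.2. The idea is that $\lambda_i/\lambda^*(p)$ spreads out into a gamma distribution with mean $1$ and variance $\tau=\rho(p+v)$. The harmonic mean of that distribution is $(1-\tau)_+$.

The two sources of noise have different consequences.

**Item quality.** If $\rho v\ge1$, then $R_\rho\equiv0$. Every stationary policy loses the user in the limit, including the policy that never breaks.

**Randomized breaks.** Even if $v=0$, any $\rho\ge1$ gives
$$R_\rho(p)\le q\lambda^*(p)\le\lambda^*(0)=R_\rho(0).$$
The coin flips then cancel the whole benefit of breaking, however large the equilibrium curve predicts it to be.

## 4. Beyond Stationary Policies

We next quantify how much a policy must react to the user.

**Definition.** A policy has *feedback rate at most $\kappa$* if, for each value of its seed, the word $(I_1,\dots,I_n)$ takes at most $e^{\kappa n+o(n)}$ values as the initial state and item qualities vary.

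An *open-loop* policy, whose decisions depend only on its seed, has $\kappa=0$. This includes stationary and periodic policies.

Now consider a policy that chooses a new break probability every $m$ interactions, using any information about the past. Implement its coin flips by comparing that probability with uniform variables in the seed. Each block then has at most $m+1$ outcomes, so $\kappa\le\log(m+1)/m$. This covers retraining as proposed in Section 4.3 of SR, when performed every $m$ interactions.

**Theorem 4.1 (Limited feedback).** *Suppose the initial state has a density and is independent of the seed and the item qualities. Every policy with feedback rate at most $\kappa$ satisfies, almost surely,*

$$\overline R\ \le\ \frac{144}{r^4}\,\Lambda\,\exp\left(-\frac\alpha8\sqrt{\frac{v}{2\gamma+\kappa}}\right).$$

*The policy may depend on all model parameters and on the law of $\xi$.*

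Proof in Appendix B.3. For open-loop policies, the exponential factor equals $\exp(-\sqrt{r\rho v}/8)$.

The proof compares three exponential rates. High engagement requires keeping $\log\lambda_i$ mostly inside an interval of some length $\ell$. Doing so against the noise costs order $v\alpha^2/\ell^2$ per step. The dynamics supply only order $\gamma$ through contraction of area, and the policy supplies at most $\kappa$.

## 5. A Near-Optimal Feedback Rule

The optimal equilibria of all users satisfy a single identity:

$$\bigl(1-(p^*)^2\bigr)\,\Lambda=\lambda^*(0).$$

It does not involve $r$, the quantity that SR estimate through experiments. We solve it for $p^*$ and substitute the observed rate for $\Lambda$.

**The square-root rule.** Given $L>0$, let

$$\phi(\lambda)=1-\sqrt{(1-L/\lambda)_+}.$$

Start with $c_0=0$. At interaction $i$, read off $\lambda_{i-1}=1/(t_i-t_{i-1})$ and set

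$$I_i=\lfloor c_{i-1}+\phi(\lambda_{i-1})\rfloor,\qquad c_i=c_{i-1}+\phi(\lambda_{i-1})-I_i .$$

The counter is standard sigma-delta rounding. It serves items at frequency $\phi$ without coin flips.

**Theorem 5.1 (Square-root rule).** *Fix $r$, $K$, the law of $\xi$, a level $0<L<\lambda^*(0)$, and $\eta>0$. There is $\alpha_0>0$ such that, for all $0<\gamma\le\alpha\le\alpha_0$ and all initial states,*

$$\underline R\ \ge\ \frac{L}{\lambda^*(0)}\,\Lambda-\eta\qquad\text{almost surely.}$$

Proof in Appendix B.4. Up to $\eta$, underestimating $\lambda^*(0)$ by some percentage costs at most the same percentage of the optimum.

**Calibration.** By Theorem 3.2, the engagement observed without breaks can be far below $\lambda^*(0)$. The appropriate statistic is the arithmetic mean of the inverse gaps.

**Proposition 5.2.** *Fix $r,K,b$ and let $\alpha$ be small. Without breaks, almost surely every limit point of $\frac1n\sum_{i=1}^n(t_i-t_{i-1})^{-1}$ equals $\lambda^*(0)+O(\alpha)$, uniformly in $\gamma\le\alpha$.*

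Proof in Appendix B.5. Combining Theorems 4.1 and 5.1 gives the separation.

**Corollary 5.3 (Unbounded adaptivity gap).** *Fix $r\in(0,1)$, $K>0$, a quality law with $v>0$, and $\varepsilon\in(0,1)$. Let $\alpha$ be sufficiently small, let $\rho$ be sufficiently large, and draw the initial state as in Theorem 4.1. Then, almost surely:*

- *every given open-loop policy has $\overline R\le\varepsilon\Lambda$;*
- *the square-root rule with $L=(1-\varepsilon/2)\lambda^*(0)$ has $\underline R\ge(1-\varepsilon)\Lambda$.*

## 6. Discussion

For small steps, the equilibrium analysis of SR identifies the optimal long-run value, but reaching that value can require feedback. Their regret bound is not contradicted. Its benchmark, the best stationary policy, can itself be an arbitrarily small fraction of the optimum.

Two quantitative questions remain. We do not know whether the exponent in Theorem 4.1 is optimal. We also do not know whether Theorem 3.2(a) is attained when $T\to\infty$ is taken before $\alpha\to0$.

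## A. Ethics and Limitations

Our results concern engagement in a stylized model, and do not show that more engagement benefits users. The square-root rule relies on the fact that time gaps reveal $\lambda_i$ exactly in this model. Its guarantee and its calibration are both long-run statements.

The separation requires slow recovery of interest. The simulations of SR have $\rho\le0.41$ and further reduce noise by batching ten items per step, so they lie outside this regime.

## B. Deferred Proofs

**Notations.** Write $\langle a_i\rangle=\frac1n\sum_{i=1}^na_i$ and $d_i=z_i-z_{i-1}$. The *strong law* refers to the fact that averages of martingale differences with uniformly bounded second moments tend to zero almost surely. A *run* is a block of consecutive steps.

### B.1 Basic Bounds

**Lemma B.1.** *Under every policy, $\Omega$ is invariant and $\delta\lambda_i\le2\beta b\le1/2$. For $n\ge1/\gamma$,*
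$$n/t_n\le\langle\lambda_{i-1}\rangle\le C_0:=5bK/r.$$
*In particular, $N(T)/T\le\max(1,C_0)$ for $T\ge1/\gamma$.*

*Proof.* On $\Omega$ we have $\delta\lambda\le2\beta b$. Hence both coordinates stay positive, $z_i\le1$, and $d_i\le\gamma/4$. Let $U_i=z_i+\delta\lambda_i/(\beta b)$. Using $\xi_i\le b$ and $\gamma\le r/(4b)$,

$$U_i-U_{i-1}\le\frac\gamma4+\delta\lambda_{i-1}\Bigl(I_id_i-\frac rb\Bigr)\le\frac\gamma4-\frac{r\delta}{2b}\lambda_{i-1}\le\frac\gamma4-\frac\alpha2(U_{i-1}-1).$$

So $U\le2$ is preserved. Summing the second bound gives $\langle\lambda_{i-1}\rangle\le\frac{2bK}r(\frac14+\frac2{\gamma n})$. The harmonic mean $n/t_n$ is at most this arithmetic mean. For the last claim, either $N(T)<1/\gamma$ or we may take $n=N(T)$. ∎

**Proof of Proposition 3.1.** Suppose $\overline R>0$, and take a subsequence on which $n/t_n\to\overline R$. We show that, almost surely, along it

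$$\langle I_iz_i\rangle\ge r-o(1),\qquad\langle\lambda_{i-1}\rangle\le\Lambda+o(1).\tag{3}$$

Since $\lambda_n\ge(1-\alpha)/t_n$, we have $\log\lambda_n=o(n)$. The first claim follows from $\log(\lambda_i/\lambda_{i-1})\le\beta\xi_iI_iz_i-\alpha$ and the strong law.

Telescoping the recursion for $\lambda$ and using the strong law gives $r\langle\lambda_{i-1}\rangle=\langle I_i\lambda_{i-1}z_i\rangle+o(1)$. The recursion for $z$ gives

$$\delta I_i\lambda_{i-1}z_i=\gamma z_i(1-z_{i-1})-d_i-\frac{d_i^2}{z_{i-1}}\le\gamma\Bigl(z_i-\frac{z_i^2+z_{i-1}^2}2\Bigr)-d_i,$$

where we used $2z_iz_{i-1}=z_i^2+z_{i-1}^2-d_i^2$. Averaging and applying Jensen's inequality,

$$\langle\lambda_{i-1}\rangle\le\frac Kr\langle z_i\rangle(1-\langle z_i\rangle)+o(1).$$

As $\langle z_i\rangle\ge r-o(1)$, this proves (3). The proposition follows from $n/t_n\le\langle\lambda_{i-1}\rangle$. ∎

### B.2 Stationary Policies

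**Proof of Theorem 3.2(a).** Under (2), $\gamma\asymp\alpha^2$. By Lemma B.1, it suffices to prove that

$$\mathbb P\bigl(N(T)\ge RT\bigr)\to0\quad\text{for every }R>R_\rho(p).\tag{4}$$

Suppose instead that, along a sequence, the event $E=\{t_n\le T\}$ with $n=\lceil RT\rceil$ has probability bounded away from zero. Let $\mu_\alpha$ be the law, conditional on $E$, of the state at a uniform index in $\{0,\dots,n-1\}$. Then

$$\int\lambda^{-1}d\mu_\alpha\le1/R,\qquad\int\lambda\,d\mu_\alpha\le C_0.\tag{5}$$

Conditioning on $E$ increases $L^1$ norms by at most a constant factor. We use this for all martingale errors below.

*Step 1: interest concentrates.* Put $q_\alpha=1-p_\alpha$ and $m=\lceil\alpha^{-3/2}\rceil$. For $0\le j<n-m$, with sums over $j<i\le j+m$,

$$\log\frac{\lambda_{j+m}}{\lambda_j}=m\beta(q_\alpha z_j-r)+\beta z_j\sum_i(\xi_iI_i-q_\alpha)+O\Bigl(\beta m\sum_i|d_i|\Bigr)+O(m\alpha^2).$$

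Take absolute values, sum over $j$, divide by $n$, and take expectations given $E$.

- The left side contributes $O(1)$ by (5), since $|\log\lambda|\le\lambda+\lambda^{-1}$.
- The centered sum contributes $O(\alpha\sqrt m)=o(1)$.
- Since $|d_i|\le\gamma(1+\lambda_{i-1}/K)$, the next term contributes $O(\alpha m^2\gamma)=O(1)$.
- The last term is $o(1)$.

The omitted indices have weight $m/n=o(\sqrt\alpha)$. Therefore

$$\int|q_\alpha z-r|\,d\mu_\alpha=O(\sqrt\alpha).\tag{6}$$

This forces $q\ge r$. If $q=r$, it gives $\int(1-z)\,d\mu_\alpha\to0$. Telescoping the recursion for $z$ yields

$$\langle I_i\min(\lambda_{i-1},1)z_{i-1}\rangle\le K\langle1-z_{i-1}\rangle+K/(\gamma n).$$

Replacing $I_i$ by $q_\alpha$ costs $O(n^{-1/2})$ in $L^1$. Hence $\int\min(\lambda,1)\,d\mu_\alpha\to0$, contradicting (5). So $q>r$.

*Step 2: the limiting equations.* Let $(\lambda^*,z^*)$ be the equilibrium for $p_\alpha$. Define coordinates $(x,y)$ by

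$$\lambda=\lambda^*e^x,\qquad z=z^*(1+\epsilon y),\qquad\epsilon=\sqrt{\gamma(1-z^*)/\alpha}\asymp\sqrt\alpha .$$

By (5) and (6), the measures $\mu_\alpha$ are tight in these coordinates. Let $\mu$ be a limit point.

Put $\omega=\alpha\epsilon\gg\gamma$, $\tau=\rho(p+v)$ and $\chi=(q-r)/r$. Note that $\mathbb E(\xi I/q-1)^2=(p+v)/q$ under $\psi(p)$, and that $\alpha^2(p+v)/q=2\gamma(r/q)\tau$. Expanding (1) gives the following one-step moments, uniformly on compact sets:

$$
\begin{aligned}
\mathbb E\,\Delta x&=\omega y-\gamma z^*\tau+o(\gamma),\\
\mathbb E(\Delta x)^2&=2\gamma z^*\tau+o(\gamma),\\
\mathbb E\,\Delta y&=-\omega(e^x-1)-\gamma z^*\bigl(y+\chi y(e^x-1)\bigr)+o(\gamma).
\end{aligned}
$$

Moreover, $\Delta x=O(\alpha)$ everywhere, and $\Delta y=O(\alpha^{3/2})$ whenever $x$ is bounded. Thus for $f\in C_c^\infty(\mathbb R^2)$, uniformly on $\Omega$, we have $\Delta f=O(\alpha)$ and

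$$\mathbb E\,\Delta f=\omega\,\mathcal Af+\gamma z^*\mathcal Bf+o(\gamma),\tag{7}$$

where

$$\mathcal A=y\partial_x-(e^x-1)\partial_y,\qquad\mathcal B=\tau(\partial_x^2-\partial_x)-y\partial_y-\chi y(e^x-1)\partial_y .$$

Sum (7) over $n$ steps. The martingale error is $O(\alpha\sqrt n)=o(\gamma n)$ in $L^1$, and the boundary terms are bounded. Hence $\int(\omega\mathcal Af+\gamma z^*\mathcal Bf)\,d\mu_\alpha=o(\gamma)$.

The function $H=e^x-1-x+y^2/2$ has compact sublevel sets and satisfies $\mathcal AH=0$. Consequently,

$$\int\mathcal Af\,d\mu=0,\qquad\int\mathcal B[F(H)]\,d\mu=0\tag{8}$$

for all $f\in C_c^\infty(\mathbb R^2)$ and $F\in C_c^\infty[0,\infty)$.

*Step 3: identifying $\mu$.* The first equation in (8) says that $\mu$ is invariant under the flow of $\mathcal A$. Each level set $\{H=h\}$ with $h>0$ is a single periodic orbit. So $\mu$ is determined by the law $\nu$ of $H$.

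Let $a(h)$ be the area of $\{H\le h\}$. By the coarea formula, the orbit has period $a'(h)$. Also $\oint y^2dt=\oint y\,dx=a(h)$. Thus the orbit average of $y^2$ is $a/a'$.

Write $G=F'$, which is an arbitrary element of $C_c^\infty[0,\infty)$. Then

$$\mathcal B[F(H)]=\tau(e^x-1)^2G'(H)+\bigl(\tau-y^2-\chi y^2(e^x-1)\bigr)G(H).\tag{9}$$

The following two functions have zero average on every orbit:

$$y^2(e^x-1)=-\mathcal A(y^3/3),\qquad y^2-(e^x-1)^2=\mathcal A\bigl(y(e^x-1)+y^3/3\bigr).$$

For $\tau>0$, it follows that

$$\int\mathcal B[F(H)]\,d\mu=\tau G(0)\,\nu\{0\}+\tau\int_{(0,\infty)}\frac{(a\,e^{-h/\tau}G)'}{a'\,e^{-h/\tau}}\,d\nu.\tag{10}$$

Taking $G$ supported in $(0,\infty)$ shows that $\nu$ is a multiple of $a'e^{-h/\tau}dh$ there. Taking $G(0)=1$ then shows that $\nu\{0\}=0$. Hence $\mu\propto e^{-H/\tau}dx\,dy$. Under this law, $e^x$ is gamma with shape and rate $1/\tau$, so

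$$\int e^{-x}d\mu=1/(1-\tau)_+\in(0,\infty].$$

If $\tau=0$, (8) and (9) give $\int y^2G(H)\,d\mu=0$ for all $G$. Then $\mu$ is the point mass at the origin, and the same formula holds.

By (5) and lower semicontinuity, $1/(1-\tau)_+\le\lambda^*(p)/R$. This contradicts $R>R_\rho(p)$. ∎

**Proof of Theorem 3.2(b).** If $\tau\ge1$, part (a) suffices. If $\tau=0$, the process is deterministic and stays at equilibrium. So assume $0<\tau<1$. Fix $S$, and put $n=\lceil S/\gamma\rceil$.

By (9), $\mathcal B\log(1+H)\le\tau+2\chi$. Apply (7) to a cutoff of $\log(1+H)$, stopping when $H$ first exceeds $M$. This gives

$$\limsup_{\alpha\to0}\mathbb P\Bigl(\max_{i\le n}H_i>M\Bigr)\le\frac{S(\tau+2\chi)}{\log(1+M)}.\tag{11}$$

Hence the unconditioned laws of the state at a uniform index below $n$ are tight. Let $\mu$ be a limit point. Since $n\omega\to\infty$, summing (7) again gives $\int\mathcal Af\,d\mu=0$, so (10) holds.

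If $G\ge0$, then $F(H_n)\ge F(0)=F(H_0)$, so the left side of (10) is nonnegative. Therefore $\nu$ has a nonincreasing density relative to $a'e^{-h/\tau}dh$ on $(0,\infty)$. It follows that $\mu$ is a mixture of the point mass at the origin and the probability measures

$$\mu_h\propto e^{-H/\tau}\mathbf 1_{\{H\le h\}}\,dx\,dy,\qquad0<h\le\infty .$$

For finite $h$, each horizontal chord of $\{H\le h\}$ has endpoints $x_-<0<x_+$. Along such a chord, $\partial_xe^{-H/\tau}$ integrates to zero, and $\partial_x[(1-e^{-x})e^{-H/\tau}]$ has a nonnegative integral. These two facts give

$$\int e^xd\mu_h=1,\qquad\tau\int e^{-x}d\mu_h\ge\int(e^x+e^{-x}-2)\,d\mu_h .$$

So $\int e^{-x}d\mu_h\le Y_*:=1/(1-\tau)$. The same bound holds for $\mu_\infty$ and the point mass, and hence for $\mu$.

Let $Y=\lambda^*t_n/n=\langle e^{-x_{i-1}}\rangle$. Truncating $e^{-x}$ and using (11), we obtain

$$\limsup_{\alpha\to0}\mathbb E\min(Y,Y_*+1)\le Y_*\quad\text{for every }S.$$

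By (4), $\mathbb P(Y\le Y_*-\eta)\to0$ for each $\eta>0$, when first $\alpha\to0$ and then $S\to\infty$. Together, these statements force $Y\to Y_*$ in probability in that iterated limit.

Finally, let $T=S/\gamma$ and $0<R<R_\rho(p)$. Applying the last conclusion with $RS$ in place of $S$ gives $\mathbb P(N(T)\ge RT)\to1$. Together with part (a), this proves the claim. ∎

### B.3 Policies With Limited Feedback

**Lemma B.2 (Cost of confinement).** *Let $J$ be an interval of length $\ell\ge1$. Let $X$ be a random variable with values in an interval of length at most $1$, and let $0\le\epsilon\le\operatorname{Var}(X)/(4\ell^2)$. Put $w=e^{\epsilon/4}$ on $J$ and $w=e^{-\epsilon/2}$ off $J$. Then for all $f\in L^2(\mathbb R)$,*

$$\bigl\|\mathbb E[(wf)(\cdot-X)]\bigr\|_2\le\|f\|_2 .$$

*Proof.* Let $g=wf$, $A=\|g\mathbf 1_J\|_2$ and $B=\|g\mathbf 1_{J^c}\|_2$. For $0<|d|\le1$, put $k=\lceil\ell/|d|\rceil\le2\ell/|d|$. A shift by $kd$ moves $J$ off itself, so

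$$k\|g-g(\cdot-d)\|_2\ge\|g-g(\cdot-kd)\|_2\ge(A-B)_+ .$$

With $X'$ an independent copy of $X$,

$$\|g\|_2^2-\|\mathbb E\,g(\cdot-X)\|_2^2=\tfrac12\mathbb E\|g(\cdot-X)-g(\cdot-X')\|_2^2\ge\epsilon(A-B)_+^2 .$$

Since $(A-B)_+^2\ge A^2/2-B^2$, we conclude that

$$\|\mathbb E\,g(\cdot-X)\|_2^2\le(1-\epsilon/2)A^2+(1+\epsilon)B^2\le e^{-\epsilon/2}A^2+e^\epsilon B^2=\|f\|_2^2.\qquad∎$$

**Proof of Theorem 4.1.** Condition on the seed, and use coordinates $(x,s)=(\log\lambda,\log z)$. It suffices to prove the claim for almost every initial state. We may therefore take $(x_0,s_0)$ uniform on a bounded subset of the state space with positive area.

Fix $R\in(0,\Lambda)$ with $\mathbb P(\overline R>R)>0$. We will show that $R$ is at most the stated bound. Put

$$\eta=\frac{r^2}{12},\qquad J=[\log(\eta R),\ \log(\Lambda/\eta)],\qquad\ell=\log\frac{144\Lambda}{r^4R}\ge1 .$$

Let $w_i$ be the weight of Lemma B.2 with $\epsilon_i=v\beta^2I_iz_i^2/(8\ell^2)$, and define $Q_n=\prod_{i=1}^nw_i(x_{i-1})$.

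*Upper bound on $Q_n$.* First fix a word $(I_1,\dots,I_n)$. Let $f_i$ be the density of the measure $D\mapsto\mathbb E[Q_i\mathbf 1\{(x_i,s_i)\in D\}]$. The passage from $f_{i-1}$ to $f_i$ has two stages.

The first stage keeps $x$ fixed and applies

$$s\mapsto s+\log\bigl(1+\gamma(1-e^s)-\delta I_ie^x\bigr).$$

On each section of $\Omega$ this map has derivative at least $1-2\gamma$. It is therefore injective, and multiplies the $L^2$ norm of a density by at most $(1-2\gamma)^{-1/2}\le e^{2\gamma}$.

The second stage keeps $s=s_i$ fixed, multiplies by $w_i$, and shifts $x$ by $X=\log(1-\alpha+\beta\xi_iI_iz_i)$. The range of $X$ has length below $1$. As a function of $\xi_i$, its slope is at least $\frac45\beta I_iz_i$, so $\operatorname{Var}X\ge v\beta^2I_iz_i^2/2$. By Lemma B.2, this stage does not increase the $L^2$ norm.

Thus $\|f_n\|_2\le e^{2\gamma n}\|f_0\|_2$. Each coordinate moves by at most $1$ per step, so the support of $f_n$ has area $O(n^2)$. By Cauchy–Schwarz, $\mathbb EQ_n\le Cne^{2\gamma n}$, with $C$ independent of the word.

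Under the policy, $Q_n$ is at most the sum of its values over all possible words. Hence $\mathbb EQ_n\le e^{(2\gamma+\kappa)n+o(n)}$. Markov's inequality and Borel–Cantelli give

$$\limsup_{n\to\infty}\tfrac1n\log Q_n\le2\gamma+\kappa\quad\text{almost surely.}\tag{12}$$

*Lower bound on $Q_n$.* By the definition of the weights,

$$\tfrac1n\log Q_n\ge\frac{v\beta^2}{32\ell^2}\Bigl(\langle I_iz_i^2\rangle-3\langle\mathbf 1\{x_{i-1}\notin J\}\rangle\Bigr).$$

On $\{\overline R>R\}$, take the subsequence from (3). Along it, $\langle I_iz_i^2\rangle\ge\langle I_iz_i\rangle^2\ge r^2-o(1)$. Also $\langle\lambda_{i-1}\rangle\le\Lambda+o(1)$ and $\langle\lambda_{i-1}^{-1}\rangle\le1/R+o(1)$. By Markov's inequality, the fraction of steps outside $J$ is at most $2\eta+o(1)$. Hence

$$\limsup_{n\to\infty}\tfrac1n\log Q_n\ge\frac{v\beta^2}{32\ell^2}\cdot\frac{r^2}2=\frac{v\alpha^2}{64\ell^2}.$$

Comparing with (12) gives $\ell\ge\frac\alpha8\sqrt{v/(2\gamma+\kappa)}$, which is the required bound on $R$. ∎

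### B.4 The Square-Root Rule

**Proof of Theorem 5.1.** Implied constants do not depend on $\alpha$, $\gamma$ or the initial state. We use two properties of $\phi$: always $\lambda\phi(\lambda)\le L$, and

$$\lambda\,\phi(\lambda)\bigl(2-\phi(\lambda)\bigr)=L\quad\text{for }\lambda\ge L.\tag{13}$$

Since $I_i-\phi(\lambda_{i-1})=c_{i-1}-c_i$ and $c_i\in[0,1)$, summation by parts over any run gives

$$\Bigl|\sum_ig_i\bigl(I_i-\phi(\lambda_{i-1})\bigr)\Bigr|\le2\max_i|g_i|+\sum_i|g_{i+1}-g_i|.\tag{14}$$

*Step 1: the rate is eventually bounded.* Choose $M$ with $b\phi(M)\le r/2$. A run of $m$ steps with $\lambda_{i-1}\ge M$ serves at most $m\phi(M)+1$ items. It therefore raises $\log\lambda$ by at most $\beta b-\alpha m/2$. After a deterministic time, it follows that $\lambda_i\le Me^{2\beta b}\le2M$. From then on, $|\lambda_i-\lambda_{i-1}|=O(\alpha)$ and $|d_i|=O(\gamma)$.

*Step 2: interest eventually exceeds $r$.* Define $\zeta>0$ by $3\zeta=1-r-L/K$. By (14), over any $m$ later consecutive steps,

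$$\sum_iI_i\lambda_{i-1}\le(L+O(\alpha))m+O(1).$$

Hence a run of $m$ steps with $z_{i-1}\le r+2\zeta$ raises $\log z$ by at least $\gamma[(\zeta-O(\alpha))m-O(1)]$. For small $\alpha$, it follows that $z_i\ge r+\zeta$ after a further deterministic time.

*Step 3: long gaps are controlled.* After that time, $\lambda_{i-1}\le L$ implies that $I_i=1$ and that $\beta\xi_iz_i-\alpha$ has conditional mean at least $\beta\zeta$. If instead $\lambda_{i-1}>L$, then $\lambda_{i-1}^{-1}=O(1)$. In both cases, Taylor expansion gives, for $k\in\{2,4\}$,

$$\mathbb E[\lambda_i^{-k}\mid\text{past}]\le(1-\zeta\alpha)\lambda_{i-1}^{-k}+O(\alpha).$$

The case $k=4$ yields $\sup_i\mathbb E\lambda_i^{-4}<\infty$. We may thus sum the case $k=2$ and apply the strong law:

$$\limsup_n\langle\lambda_i^{-2}\rangle=O(1)\quad\text{almost surely.}\tag{15}$$

*Step 4: balance equations.* For each integer $k\ge1$, telescope $\lambda_i^k$ and $z_i^k$, and divide by $k\beta$ and $k\gamma$ respectively. Replace $\xi_i$ by $1$ using the strong law, and $I_i$ by $\phi(\lambda_{i-1})$ using (14). Almost surely, every limit point $\mu_\alpha$ of the empirical laws of $(\lambda_i,z_i)$ satisfies

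$$\int\lambda^k\bigl(\phi(\lambda)z-r\bigr)d\mu_\alpha=O_k(\alpha),\qquad\int z^k\Bigl(1-z-\frac{\lambda\phi(\lambda)}K\Bigr)d\mu_\alpha=O_k(\alpha).\tag{16}$$

Suppose the theorem fails along a sequence $\alpha\to0$. For each $\alpha$, choose a failing path that satisfies (15) and (16). Take $\mu_\alpha$ along a subsequence with $n/t_n\to\underline R$. By (15), $\int\lambda^{-1}d\mu_\alpha=1/\underline R$.

Pass to a weak limit $\mu$. By (15) again, $\mu$ is carried by $(0,2M]\times[r+\zeta,1]$, and the integrals of $\lambda^{-1}$ converge. To reach a contradiction, it suffices to show that $\lambda\ge L\Lambda/\lambda^*(0)$ holds $\mu$-almost surely.

*Step 5: locating the limit.* Let $u=r/\phi(\lambda)$. Since polynomials are dense, (16) gives, under $\mu$,

$$\mathbb E[z\mid\lambda]=u,\qquad\mathbb E[1-\lambda\phi(\lambda)/K\mid z]=z .$$

The first equation gives $u\ge r+\zeta$, and hence $\lambda>L$. If $r\ge1/2$, then $\Lambda=\lambda^*(0)$ and we are done.

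Suppose $r<1/2$. By (13), the second equation reads $\mathbb E[\Gamma(u)\mid z]=z$, where

$$\Gamma(u)=1-\frac{L}{K(2-r/u)}.$$

This function is increasing on $[r,\infty)$. Since $L<K(1-r)$,

$$\Gamma(u)-u>\frac{(u-r)(1-2u)}{2u-r}\ge0\quad\text{for }r\le u\le\tfrac12 .$$

Let $\Phi(t)=\min(t,1/2)$. Then $\Phi(\Gamma(u))\ge\Phi(u)$, with strict inequality when $u<1/2$. On the other hand, two applications of Jensen's inequality give

$$\mathbb E\,\Phi(u)\ge\mathbb E\,\Phi(z)\ge\mathbb E\,\Phi(\Gamma(u)).$$

So $u\ge1/2$ almost surely, that is, $\phi(\lambda)\le2r$. By (13),

$$\lambda\ge\frac L{4r(1-r)}=\frac{L\Lambda}{\lambda^*(0)}.\qquad∎$$

### B.5 Calibration From Logs Without Breaks

**Proof of Proposition 5.2.** Here $I_i\equiv1$. If $z_i\le r/(2b)$, then $\lambda_i\le(1-\alpha/2)\lambda_{i-1}$. On a run of such steps, Lemma B.1 gives $\sum_i\delta\lambda_{i-1}\le4b/r$. Since $z_i/z_{i-1}\ge e^{-2\delta\lambda_{i-1}}$, we obtain

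$$\inf_iz_i\ge e^{-8b/r}\min\bigl(z_0,\,r/(2b)\bigr)>0.$$

Expand both logarithms in (1), using $\gamma\le\alpha$ and $\delta\lambda_{i-1}=O(\alpha)$:

$$\frac1\gamma\log\frac{z_i}{z_{i-1}}+\frac1\beta\log\frac{\lambda_i}{\lambda_{i-1}}=1-r-\frac{\lambda_{i-1}}K+d_i+z_i(\xi_i-1)+O(\alpha)(1+\lambda_{i-1}).\tag{17}$$

When $\lambda_{i-1}\le K(1-r)/2$ and $\alpha$ is small, the right side is at least $d_i+z_i(\xi_i-1)$. Consider a run of such steps ending at $n$. Since $\log z_i$ is bounded, $\log\lambda$ falls on this run by at most a constant independent of $n$, plus

$$2\beta\max_{j\le n}\Bigl|\sum_{i\le j}z_i(\xi_i-1)\Bigr|.$$

This is $o(n)$ by the strong law, so $\log\lambda_n=o(n)$ almost surely. Averaging (17) and using $\langle\lambda_{i-1}\rangle\le C_0$ now gives

$$\langle\lambda_{i-1}\rangle=K(1-r)+O(\alpha)+o(1).\qquad∎$$
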